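# A Short Proof that Linear Function Approximation Tames the Curse of Multiagency in Robust Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Gai and Shi (2026) gave two algorithms that learn coarse correlated equilibria of robust linear Markov games without paying for the joint action space. One uses a generative model, and the other interacts online with an adversarial environment. We prove both guarantees with a single elementary argument built on three short lemmas. It uses no self-normalized martingale bound, covering argument, matrix concentration inequality or auxiliary empirical game. The resulting bounds are slightly stronger than the stated ones: $\widetilde O(H^9d^2/\varepsilon^4)$ samples per agent, and regret $\widetilde O(H^2d\sqrt{T\max_iA_i})$. Equilibrium is measured through the robust Bellman recursion, as in the original proofs. We show that the formula printed in the original statements cannot be read literally.

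## 1 Introduction

In a distributionally robust Markov game (RMG), each agent judges a policy by its worst return over transition kernels near a nominal one. Two things make such games expensive to learn. The number of joint actions is exponential in the number of agents, which is known as the *curse of multiagency*, and the state space may be infinite.

Gai and Shi (2026) addressed both with per-agent linear features. Let $d$ be the feature dimension, $H$ the horizon and $A$ the largest individual action count. Their Theorem 2 finds an $\varepsilon$-approximate coarse correlated equilibrium (CCE) from $\widetilde O(H^9d^3/\varepsilon^4)$ generative samples. Their Theorem 3 gives regret $\widetilde O(H^2dA\sqrt T)$ over $T$ online rounds. The two proofs pass through ten auxiliary statements and several concentration tools. This leads us to ask:

> *How much of this machinery do the two guarantees need?*

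We show that Hoeffding's lemma and a variance computation suffice. There are three simplifications.

- **One integral controls the robust backup.** Each batch is fresh, so the regression has a fixed design. Its noise at clipping level $\alpha$ is the integral up to $\alpha$ of one vector-valued process. Jensen's inequality then handles all levels together (Lemma 1).
- **One induction serves both algorithms.** We compare the computed values directly with the true Bellman operators, which are monotone. We also let optimism fail by a small constant. The generative guarantee then takes only a few more lines (Lemma 2).
- **Averaging replaces matrix concentration.** The online bonuses are controlled by an average of $K$ independent inverse Gram matrices. After normalization, this average has variance at most $d/K$. No individual Gram matrix has to concentrate (Lemma 3).

| Part of the proof | Gai and Shi (2026) | This paper |
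|---|---|---|
| Regression noise | Self-normalized martingale bound | Hoeffding's lemma |
| Dual variable | Net and union bound | One integral |
| Generative gap | Three empirical value functions, three error terms | Direct comparison |
| Online Gram matrices | Matrix Bernstein inequality | Variance of an average |
| Auxiliary statements | Ten | Three |
| Samples per agent | $\widetilde O(H^9d^3/\varepsilon^4)$ | $\widetilde O(H^9d^2/\varepsilon^4)$ |
| Regret | $\widetilde O(H^2dA\sqrt T)$ | $\widetilde O(H^2d\sqrt{AT})$ |

*Table 1: The two analyses compared.*

In three places the main text of Gai and Shi differs from what their proofs use: the normalization (Section 3.1), the value of a mixture of policies (Section 3.2), and one line of the online sampler (Section 5.2). We follow their proofs each time and point out the difference where it arises.

## 2 Related work

**Robust Markov games.** The dual form of the total variation backup goes back to Iyengar (2005), and we use the version of Shi et al. (2023). Shi et al. (2024) introduced fictitious uncertainty sets and adapted the algorithm of Li et al. (2022) to them in the tabular case. The two algorithms analyzed here belong to Gai and Shi (2026), as does the idea of exploring under the kernel that is worst for a pessimistic value estimate.

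Later work of Wang (2026) and Ghosh et al. (2026) treats uncertainty sets indexed by joint actions. The former is tabular and the latter uses nominal interaction, so neither covers the present theorems. We know of no proof of them other than the original. Wang (2026) uses a tail integral to bound the bias of a tabular plug-in backup, which is the closest precedent for the integral in Lemma 1.

**Multi-agent RL with function approximation.** Per-agent linear models, together with the replay of earlier policies, come from Cui et al. (2023) and Wang et al. (2023). Bounding an equilibrium gap by the difference between optimistic and pessimistic values is standard (see Jin et al., 2021).

**Tools from linear regression and online learning.** The Gaussian linearization in Lemma 1 is taken from Hsu et al. (2012). We also reproduce the usual short arguments for exponential weights (Cesa-Bianchi and Lugosi, 2006) and the elliptical potential (Abbasi-Yadkori et al., 2011). Gram matrices of replayed policies are commonly handled by matrix concentration, as in Agarwal et al. (2020). Liu et al. (2023) avoid it for a single fixed sampling distribution. In Lemma 3, the test distribution may depend on the Gram matrices themselves.

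## 3 Problem Formulation

### 3.1 Background: standard linear Markov games

There are $n$ agents, a possibly infinite state space $\mathcal S$, and finite action sets $\mathcal A_i$ of sizes $A_i$. Put $A=\max\{2,A_1,\dots,A_n\}$. At step $h\in[H]$, the joint action $\mathbf a$ gives agent $i$ the reward $r_{i,h}(s,\mathbf a)\in[0,1]$, and the nominal next state has law $P^0_h(\cdot\mid s,\mathbf a)$. All functions and kernels are measurable. We write $Pf=\int f\,dP$ and $\|x\|_M^2=x^\top Mx$.

**Per-agent linear structure.** Agent $i$ knows a feature map $\phi_i:\mathcal S\times\mathcal A_i\to\mathbb R^d$. For every step $h$ and opponents' policy $\pi_{-i}$, there are a vector $\theta\in\mathbb R^d$ and an $\mathbb R^d$-valued signed measure $\mu$ such that, for all $(s,a)\in\mathcal S\times\mathcal A_i$,

$$
\mathbb E\,r_{i,h}(s,a,\mathbf a_{-i})=\phi_i(s,a)^\top\theta,\qquad
\mathbb E\,P^0_h(\cdot\mid s,a,\mathbf a_{-i})=\phi_i(s,a)^\top\mu . \tag{1}
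$$

The expectations are over $\mathbf a_{-i}\sim\pi_{-i,h}(\cdot\mid s)$. We assume

$$
\|\phi_i\|_2\le1,\qquad \|\theta\|_2\le H\sqrt d,\qquad \|\mu f\|_2\le\sqrt d\,\|f\|_\infty . \tag{2}
$$

These are the bounds used in the regression estimates of Gai and Shi. Their main text prints $\|\theta\|_2\le d$, a variant we return to after Theorem 1.

### 3.2 Distributionally robust linear Markov games

**Fictitious uncertainty sets.** Both algorithms produce decision rules $\pi^k_{i,h}:\mathcal S\to\Delta(\mathcal A_i)$ for $k\in[K]$. Their *mixture* $\xi$ draws a fresh uniform index $k$ at each step $h$ and plays $\bigotimes_i\pi^k_{i,h}$.

Let $r^k_{i,h}(s,a)$ and $P^k_{i,h,s,a}$ be the two quantities in (1) when the opponents use their $k$-th rules. Let $\mathcal U^{\sigma}(P)$ be the set of distributions within total variation distance $\sigma$ of $P$. Agent $i$ has a radius $\sigma_i\in[0,1]$ and the robust backup

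$$
\mathcal T^k_{i,h}V(s,a)=r^k_{i,h}(s,a)+\inf_{P\in\mathcal U^{\sigma_i}(P^k_{i,h,s,a})}PV .
$$

For bounded $V$, write $[V]_\alpha=\min\{V,\alpha\}$. The following dual formula is standard, and Appendix A.3 includes its proof:

$$
\inf_{P'\in\mathcal U^\sigma(P)}P'V=\max_{\alpha\in[\inf V,\sup V]}\big\{P[V]_\alpha-\sigma(\alpha-\inf V)\big\}. \tag{3}
$$

**Robust value functions.** Write $\operatorname{avg}_k=\frac1K\sum_{k=1}^K$ and $\langle\pi,q\rangle(s)=\sum_a\pi(a\mid s)q(s,a)$. Define

$$
\mathcal B_{i,h}V=\operatorname{avg}_k\langle\pi^k_{i,h},\mathcal T^k_{i,h}V\rangle,\qquad
\mathcal B^\star_{i,h}V=\max_a\operatorname{avg}_k\mathcal T^k_{i,h}V(\cdot,a).
$$

Both operators are monotone and commute with the addition of constants. The value of following $\xi$ and the value of the best deviation are

$$
V^\xi_{i,h}=\mathcal B_{i,h}V^\xi_{i,h+1},\qquad
V^{\star}_{i,h}=\mathcal B^\star_{i,h}V^{\star}_{i,h+1},\qquad
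V^\xi_{i,H+1}=V^\star_{i,H+1}=0 . \tag{4}
$$

Both lie in $[0,H-h+1]$.

**Solution concept.** Put $\mathrm{Gap}_i(\xi,s)=V^\star_{i,1}(s)-V^\xi_{i,1}(s)$. We call $\xi$ an *$\varepsilon$-robust CCE* if this is at most $\varepsilon$ for all $i$ and $s$. When all radii vanish, this is the usual Markov CCE.

Gai and Shi denote the two values by $\mathbb E_{\pi\sim\xi}[V^{\pi,\sigma_i}_{i,1}]$ and $\mathbb E_{\pi\sim\xi}[V^{\star,\pi_{-i},\sigma_i}_{i,1}]$, the averages of the robust value and the robust best-response value of a product policy $\pi$. They evaluate both by the Bellman recursion (4): see Step 4 in the proof of their Theorem 2 and the proofs of their Lemmas 6 and 7. Literal expectations would reveal the entire draw in advance to nature and to the deviating agent, and the guarantees would then be false.

> **Proposition 1.** Suppose the expectations over $\pi\sim\xi$ are read literally.
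>
> (a) No algorithm attains gap $\varepsilon$ with probability $1/2$ in every game using $\mathrm{poly}(n,d,H,A,1/\varepsilon)$ samples.
>
> (b) Even if the maximum over deviations is moved outside the expectation, Algorithm 1 below can have a gap bounded away from zero for arbitrarily large $N=K$.

The proof is in Appendix C. The proposition explains the choice of (4) and is not used in proving the theorems.

## 4 Robust Linear Markov Games with a Generative Model

A generative model returns the rewards and a nominal next state for any requested $(h,s,\mathbf a)$.

### 4.1 Algorithm Design

**Estimating the backup.** A *batch* for $(i,h,k)$ is obtained in two stages. First, pairs $(s_m,a_m)\in\mathcal S\times\mathcal A_i$ are selected. Then, independently for each $m$, the opponents act at $s_m$ by their $k$-th rules, and agent $i$ records its reward $r_m$ and a nominal next state $s'_m$. With $\phi_m=\phi_i(s_m,a_m)$ and $\Lambda^k_{i,h}=I+\sum_m\phi_m\phi_m^\top$, set

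$$
\widehat{\mathcal T}^k_{i,h}V(s,a)=\max_{\alpha\in[\inf V,\sup V]}\Big\{\phi_i(s,a)^\top(\Lambda^k_{i,h})^{-1}\sum_m\phi_m\big(r_m+[V]_\alpha(s'_m)\big)-\sigma_i(\alpha-\inf V)\Big\}. \tag{5}
$$

**The backward pass.** Both algorithms use the routine below. Gai and Shi allow any ridge parameter $\lambda\ge1$ and leave the learning rate unspecified. We take $\lambda=1$ and $\eta=H^{-1}\sqrt{\ln A/K}$.

> **Backward pass.** Set $\overline V_{i,H+1}=0$. For $h=H,\dots,1$:
>
> 1. For $k=1,\dots,K$, all agents first set $\pi^k_{i,h}(a\mid s)\propto\exp\big(\eta\sum_{l<k}q^l_{i,h}(s,a)\big)$. Each agent then draws a fresh batch and sets $q^k_{i,h}=\widehat{\mathcal T}^k_{i,h}\overline V_{i,h+1}$.
> 2. Given a bonus $b_{i,h}$, set $\overline V_{i,h}=\min\big\{\operatorname{avg}_k\langle\pi^k_{i,h},q^k_{i,h}\rangle+b_{i,h},\ H-h+1\big\}$.
>
> Return the mixture $\xi$.

**Selecting the pairs.** The generative algorithm takes as input a Kiefer–Wolfowitz (1960) design for each agent. This is a distribution $\rho_i$ on at most $d(d+1)/2$ pairs such that $\Sigma_i=\mathbb E_{\rho_i}[\phi_i\phi_i^\top]$ satisfies $\|\phi_i(s,a)\|^2_{\Sigma_i^{-1}}\le d$ for all $(s,a)$. Let $\iota=\ln(3nHKN/\delta)$.

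> **Algorithm 1 (L-Robust-Q-FTRL).** Run the backward pass once. Every batch of agent $i$ contains $\lceil N\rho_i(s,a)\rceil$ copies of each pair $(s,a)$. The bonus is
> $$b_{i,h}=8\sqrt{d/N}\Big(2H\sqrt{d\ln(NH+1)+2\iota}+H\sqrt d\Big)+2H\sqrt{\ln A_i/K}.$$

### 4.2 Theoretical Guarantees

> **Theorem 1.** Let $\delta\in(0,1)$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies
> $$\mathrm{Gap}_i(\xi,s)\le 50H^2d\sqrt{\iota/N}+5H^2\sqrt{\ln A/K}\qquad\text{for all } i,s.$$
> In particular, $\xi$ is an $\varepsilon$-robust CCE when $N\ge10^4H^4d^2\iota/\varepsilon^2$ and $K\ge100H^4\ln A/\varepsilon^2$. Each agent draws at most $HK(N+d(d+1)/2)$ samples, so $\widetilde O(H^9d^2/\varepsilon^4)$ samples per agent suffice.

**Comparison to prior work.** This gives Theorem 2 of Gai and Shi, whose count is also per agent and whose constant absorbs logarithms. They state $d^3$, although the final estimate in their proof already supports $d^2$. If (2) is changed to $\|\theta\|_2\le d$, the coefficient in Lemma 1 grows by $d$, and our proof gives their $d^3$ bound.

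**Technical insights.** The regression estimate of a kernel is a signed measure, so (5) need not be monotone in $V$. We therefore propagate errors only through the true operators. The proof, given in Appendix A, also works with zero bonus.

## 5 Robust Linear Markov Games with an Online Adversarial Environment

Trajectories now start from a fixed state $s_1$. The learner produces a mixture $\xi^t$ in each round $t\in[T]$, and

$$
\mathrm{Regret}(T)=\max_i\sum_{t=1}^T\mathrm{Gap}_i(\xi^t,s_1).
$$

As in Gai and Shi, a round contains many trajectories and is charged once. The final output draws $t$ uniformly and follows $\xi^t$. Its gap at $s_1$ is measured by $\mathrm{Regret}(T)/T$, which lets the deviating agent see $t$.

### 5.1 Interactive Data Collection

Besides nominal transitions, agent $i$ may request adversarial ones. It supplies a function $V$ and the opponents' policy. The next state is then drawn from a minimizer of $PV$ over the corresponding uncertainty set. The protocol assumes that the environment has a fixed such minimizer for each input.

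### 5.2 Algorithm Design

Round $t$ also produces pessimistic values $\underline V^t_{i,h}$. The *round-$t$ roll-in* of agent $i$ is the following Markov chain started at $s_1$. At step $h$, draw a uniform $k$, play the $k$-th rules of round $t$, and request the adversarial transition for $\underline V^t_{i,h+1}$. Call its state transition kernel $\mathsf P^t_{i,h}$. Put

$$
\beta=4H\sqrt{d\ln(NH+1)+\ln(3nHKNT/\delta)}+2H\sqrt d .
$$

> **Algorithm 2 (Online-L-Robust-Q-FTRL).** In each round $t$, run the backward pass to obtain $\xi^t$, with the following choices. The index $t$ is suppressed.
>
> - **Hybrid sampling.** To select the pairs of a batch for $(i,h,k)$, run the round-$l$ roll-in up to $s_h$ and choose $a\in\mathcal A_i$ uniformly. Do this independently $\lceil N/t\rceil$ times for each $l<t$.
> - **Bonus.** With $e^k_{i,h}(s,a)=\beta\|\phi_i(s,a)\|_{(\Lambda^k_{i,h})^{-1}}$, use
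> $$b_{i,h}=\max_a\operatorname{avg}_ke^k_{i,h}(\cdot,a)+1/N+2H\sqrt{\ln A_i/K}.$$
> - **Pessimistic values.** Using the same batches, set $\underline V_{i,H+1}=0$ and
> $$\underline V_{i,h}=\max\big\{\operatorname{avg}_k\langle\pi^k_{i,h},\widehat{\mathcal T}^k_{i,h}\underline V_{i,h+1}-e^k_{i,h}\rangle-1/N,\ 0\big\}.$$

By the definition of a batch, the opponents use their *current* rules at the final step $h$. The original pseudocode lists past rules there. Its analysis (Theorem 5 and Lemma 5 of that paper) requires the current ones, since otherwise the regression estimates a different backup.

### 5.3 Theoretical Guarantee

> **Theorem 2.** Let $\delta\in(0,1)$ and $N=K=T$. With probability at least $1-\delta$, Algorithm 2 satisfies
> $$\mathrm{Regret}(T)\le10\beta^2\sqrt{AT}=\widetilde O\big(H^2d\sqrt{AT}\big).$$
> In particular, the final output has gap at most $\varepsilon$ at $s_1$ when $T\ge100\beta^4A/\varepsilon^2$, so $\widetilde O(H^4d^2A/\varepsilon^2)$ rounds suffice.

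**Comparison to prior work.** This gives Theorem 3 of Gai and Shi with $\sqrt A$ in place of $A$. The proof is in Appendix B. Their matrix Bernstein step needs a logarithmically large ridge parameter. Our proof works for every $\lambda\ge1$, provided the term $2H\sqrt d$ in $\beta$ and in Lemma 1 is multiplied by $\sqrt\lambda$.

## 6 Conclusion

Both guarantees follow from a fixed-design regression bound, a backward induction and, in the online case, the variance of an average. These tools suffice because the algorithms draw fresh data at every inner iteration. Algorithms that reuse data could need fewer samples, but would require a different analysis.

## Appendix A. Proof of Theorem 1

In Appendices A and B we consider one agent at a time and drop the index $i$. Thus $\pi^k_h$ is that agent's own rule. Inequalities between functions are pointwise.

### A.1 Preliminaries

*Hoeffding's lemma* states that if $X$ lies in an interval of length $\ell$, then $\ln\mathbb E\exp(uX)\le u\,\mathbb EX+u^2\ell^2/8$ for every real $u$.

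The next two lemmas apply to both algorithms and are proved in Appendix A.3.

> **Lemma 1 (Estimation).** Fix $p\in(0,1)$, a batch, and a function $V$ determined before that batch is drawn. With probability at least $1-p$, the following implication holds. If $\|V\|_\infty\le H-1$, then for all $(s,a)$,
> $$\big|\widehat{\mathcal T}^k_hV-\mathcal T^k_hV\big|(s,a)\le\Big(2H\sqrt{d/2+\ln(1/p)}+2H\sqrt d\Big)\|\phi(s,a)\|_{(\Lambda^k_h)^{-1}} .$$

> **Lemma 2 (Approximate optimism).** Consider one backward pass. Let $R\ge H$, $\gamma\in[0,1]$ and $e^k_h:\mathcal S\times\mathcal A_i\to[0,R]$. Suppose that for every $h$:
>
> (i) if $\|\overline V_{h+1}\|_\infty\le H-1$, then $|q^k_h-\mathcal T^k_h\overline V_{h+1}|\le e^k_h$ for all $k$;
>
> (ii) $\max_a\operatorname{avg}_ke^k_h(\cdot,a)+3\eta R^2\le b_h+\gamma$.
>
> Then the estimate in (i) holds at every step, and $\overline V_1\ge V^\star_1-H\gamma$.

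### A.2 Proof pipeline of Theorem 1

Put $\epsilon_N=5Hd\sqrt{\iota/N}$ and $\gamma=\epsilon_N+3\eta H^2$. The claimed bound equals $H(10\epsilon_N+5\eta H^2)$. Gaps never exceed $H$, so we may assume $\gamma\le1$. Since $\iota\ge\max\{1,\ln(NH+1)\}$, the bonus is a constant $b$ with $0\le b\le8\epsilon_N+2\eta H^2$.

**Step 1: bounding the best deviation.** The design gives $\Lambda^k_h\succeq N\Sigma$, and hence $\|\phi\|_{(\Lambda^k_h)^{-1}}\le\sqrt{d/N}$. Apply Lemma 1 with $p=\delta/(nHK)$ to every batch. With probability at least $1-\delta$, condition (i) holds for all agents with $e^k_h\equiv\epsilon_N$. Condition (ii) holds with $R=H$. Lemma 2 gives $V_1^\star\le\overline V_1+H\gamma$.

**Step 2: bounding the value of the mixture.** The estimate in (i) gives $\overline V_h\le\mathcal B_h\overline V_{h+1}+\epsilon_N+b$. Iterating and using (4) yields $\overline V_1\le V^\xi_1+H(\epsilon_N+b)$. Therefore

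$$
V^\star_1-V^\xi_1\le H(\gamma+\epsilon_N+b)\le H(10\epsilon_N+5\eta H^2).\qquad\blacksquare
$$

### A.3 Proof of auxiliary results

#### Proof of the dual formula (3)

The function $[V]_\alpha$ takes values in $[\inf V,\alpha]$. So every $P'\in\mathcal U^\sigma(P)$ satisfies $P'V\ge P'[V]_\alpha\ge P[V]_\alpha-\sigma(\alpha-\inf V)$.

Conversely, choose $\alpha\in[\inf V,\sup V]$ with $P(V>\alpha)\le\sigma\le P(V\ge\alpha)$. Remove all the mass of $\{V>\alpha\}$, and enough from $\{V=\alpha\}$ to make the total $\sigma$. Placing this mass at a state $s$ gives $P'\in\mathcal U^\sigma(P)$ with $P'V=P[V]_\alpha-\sigma(\alpha-V(s))$. Now let $V(s)$ approach $\inf V$. $\blacksquare$

#### Proof of Lemma 1

Condition on the past and on all pairs $(s_m,a_m)$, and suppose $\|V\|_\infty\le H-1$. Then $V$ and $\Lambda=\Lambda^k_h$ are fixed, and the responses $(r_m,s'_m)$ are independent.

**Step 1: separating noise from bias.** Put $y_m(\alpha)=r_m+[V]_\alpha(s'_m)$, $v_\alpha=\theta+\mu[V]_\alpha$ and $\psi_m=\Lambda^{-1/2}\phi_m$. By (1) and (2), $\mathbb Ey_m(\alpha)=\phi_m^\top v_\alpha$ and $\|v_\alpha\|_2\le2H\sqrt d$. The expressions maximized in $\widehat{\mathcal T}^k_hV$ and in the dual form of $\mathcal T^k_hV$ differ by

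$$
\phi^\top\Big(\Lambda^{-1}\sum_m\phi_my_m(\alpha)-v_\alpha\Big)
=(\Lambda^{-1/2}\phi)^\top\Big(\sum_m\psi_m\big(y_m(\alpha)-\mathbb Ey_m(\alpha)\big)-\Lambda^{-1/2}v_\alpha\Big).
$$

Since $\Lambda\succeq I$, we have $\|\Lambda^{-1/2}v_\alpha\|_2\le2H\sqrt d$. By Cauchy–Schwarz, it remains to bound the norm of the centered sum by $2H\sqrt{d/2+\ln(1/p)}$ for all $\alpha$.

**Step 2: integrating over the level.** Define $z_m(u)=r_m$ for $u<1-H$, and $z_m(u)=\mathbf 1\{V(s'_m)>u\}$ otherwise. Then $z_m(u)\in[0,1]$ and

$$
y_m(\alpha)=1-H+\int_{-H}^\alpha z_m(u)\,du .
$$

So the centered sum equals $\int_{-H}^\alpha Z(u)\,du$, where $Z(u)=\sum_m\psi_m(z_m(u)-\mathbb Ez_m(u))$. For every $\alpha$, its norm is at most $2HY$, where

$$
Y=\frac1{2H}\int_{-H}^H\|Z(u)\|_2\,du .
$$

**Step 3: one exponential moment.** Let $g\sim\mathcal N(0,I_d)$ be independent of the data. For each $u$, Hoeffding's lemma and $\sum_m\psi_m\psi_m^\top\preceq I$ give

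$$
\mathbb E\exp\|Z(u)\|_2^2=\mathbb E\exp\big(\sqrt2\,g^\top Z(u)\big)\le\mathbb E\exp\Big(\tfrac14\sum_m(g^\top\psi_m)^2\Big)\le\mathbb E\exp\big(\tfrac14\|g\|_2^2\big)=2^{d/2}.
$$

By Jensen's inequality, $\mathbb E\exp(Y^2)\le2^{d/2}$. Markov's inequality now gives $Y^2\le d/2+\ln(1/p)$ with probability at least $1-p$. $\blacksquare$

#### Proof of Lemma 2

We show by backward induction that $\overline V_h\ge V^\star_h-(H-h+1)\gamma$. This is clear at $H+1$. Assume it at $h+1$. Together with $\gamma\le1$ and the truncation, it gives $\|\overline V_{h+1}\|_\infty\le H-h$. So the estimate in (i) holds at step $h$, and $|q^k_h|\le H+R\le2R$.

Fix a state. Telescoping the normalizers of the exponential weights and applying Hoeffding's lemma gives

$$
\eta\max_a\sum_kq^k_h(a)-\ln A\le\ln\Big(\frac1{A_i}\sum_a\exp\Big(\eta\sum_kq^k_h(a)\Big)\Big)=\sum_k\ln\langle\pi^k_h,\exp(\eta q^k_h)\rangle\le\eta\sum_k\langle\pi^k_h,q^k_h\rangle+2K\eta^2R^2 .
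$$

Divide by $\eta K$ and note that $\ln A/(\eta K)=\eta H^2\le\eta R^2$. Using (i), (ii) and then the induction hypothesis,

$$
\operatorname{avg}_k\langle\pi^k_h,q^k_h\rangle+b_h\ge\max_a\operatorname{avg}_kq^k_h(\cdot,a)-3\eta R^2+b_h\ge\mathcal B^\star_h\overline V_{h+1}-\gamma\ge V^\star_h-(H-h+1)\gamma .
$$

The right side is at most $H-h+1$, so the truncation preserves the inequality. $\blacksquare$

## Appendix B. Proof of Theorem 2

Let $\nu^t_h$ be the law of $\phi(s_h,a)$ when $s_h$ follows the round-$t$ roll-in and $a$ is uniform. Let $G^t_h=\operatorname{avg}_k(\Lambda^{k,t}_h)^{-1}$ be the average inverse Gram matrix of round $t$. The next lemma is proved in Appendix B.1.

> **Lemma 3 (Total width).** Let $K=T$ and $p\in(0,1)$, and fix an agent and a step $h$. With probability at least $1-p$,
> $$\sum_{t=1}^T\mathbb E_{x\sim\nu^t_h}\|x\|^2_{G^t_h}\le4d\ln(1+T)+2d+\ln(1/p).$$

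Take $p=\delta/(3nHKT)$. Then the coefficient in Lemma 1 is at most $\beta$, and the bound in Lemma 3 is at most $(\beta/H)^2$. Apply Lemma 1 to both $\overline V_{h+1}$ and $\underline V_{h+1}$ in every batch, and Lemma 3 to every $(i,h)$. These $2nHKT+nH$ events hold together with probability at least $1-\delta$, and we work on their intersection.

Put $\gamma=3\eta\beta^2$. If $\gamma>1$, then $\mathrm{Regret}(T)\le TH\gamma=3\beta^2\sqrt{T\ln A}$ and we are done. So assume $\gamma\le1$.

**Step 1: enclosing the true values.** Fix a round $t$ and write $\xi=\xi^t$. Lemma 2 applies with $R=\beta$ and the functions $e^k_h$ of Algorithm 2. It gives $V^\star_1\le\overline V_1+H\gamma$.

Also $0\le\underline V_h\le V^{\xi}_h$, by backward induction. Indeed, the claim at $h+1$ gives $\|\underline V_{h+1}\|_\infty\le H-1$, so the estimate of Lemma 1 holds for $\underline V_{h+1}$. Hence $\underline V_h\le\max\{\mathcal B_h\underline V_{h+1},0\}\le V^\xi_h$.

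With $\Delta_h=\overline V_h-\underline V_h$, we conclude that

$$
\mathrm{Gap}(\xi^t,s_1)\le\Delta_1(s_1)+H\gamma . \tag{6}
$$

**Step 2: recursion along the roll-in.** Put $w^t_h(s)=\big(\sum_a\|\phi(s,a)\|^2_{G^t_h}\big)^{1/2}$. Jensen's inequality gives $\operatorname{avg}_k\max_ae^k_h(\cdot,a)\le\beta w^t_h$. In each of $\overline V_h$ and $\underline V_h$, this bounds both the estimation error and the non-constant part of the bonus. The constant parts add up to at most $2/N+2\eta H^2\le5\eta H^2\le\gamma$. Therefore

$$
\Delta_h\le\mathcal B_h\overline V_{h+1}-\mathcal B_h\underline V_{h+1}+4\beta w^t_h+\gamma\le\mathsf P^t_h\Delta_{h+1}+4\beta w^t_h+\gamma . \tag{7}
$$

The second inequality holds because each adversarial transition attains the infimum for $\underline V_{h+1}$ and is feasible in the infimum for $\overline V_{h+1}$.

**Step 3: summing over rounds.** Let $\mathbb E^t$ denote expectation over the round-$t$ roll-in. Then $\mathbb E^t[w^t_h(s_h)^2]=A_i\,\mathbb E_{x\sim\nu^t_h}\|x\|^2_{G^t_h}$. By Cauchy–Schwarz and Lemma 3, $\sum_t\mathbb E^tw^t_h(s_h)\le\sqrt{AT}\,\beta/H$. Unrolling (7) and using (6),

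$$
\sum_{t=1}^T\mathrm{Gap}(\xi^t,s_1)\le2TH\gamma+4\beta\sum_{h=1}^H\sum_{t=1}^T\mathbb E^tw^t_h(s_h)\le6\beta^2\sqrt{T\ln A}+4\beta^2\sqrt{AT}\le10\beta^2\sqrt{AT}.
$$

Dividing by $T$ gives the claim about the final output. $\blacksquare$

### B.1 Proof of Lemma 3

Drop $h$, and let $\mathbb E_t$ denote expectation given the rounds before $t$. The pairs in a round-$t$ batch are drawn afresh using only earlier roll-ins and uniform actions. So, given the earlier rounds, the matrices $W_k=(\Lambda^{k,t})^{-1}$ for $k\in[K]$ are i.i.d., with $0\prec W_k\preceq I$. Let $M_t=\mathbb E_tW_1$.

**Step 1: replacing the average by its mean.** Let $D_t=\|M_t^{-1/2}(G^t-M_t)\|_F^2$, the squared Frobenius norm. Independence and $W_1^2\preceq W_1$ give

$$
\mathbb E_tD_t\le\frac1K\operatorname{tr}\big(M_t^{-1}\,\mathbb E_t[W_1^2]\big)\le\frac dK .
$$

For $\|x\|_2\le1$, Cauchy–Schwarz gives $x^\top(G^t-M_t)x\le\|x\|_{M_t}\sqrt{D_t}\le\|x\|^2_{M_t}+D_t$. Since also $\|x\|^2_{G^t}\le1$,

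$$
\|x\|^2_{G^t}\le2\|x\|^2_{M_t}+\min\{D_t,1\}. \tag{8}
$$

This holds for all such $x$ at once, so the dependence of $\nu^t$ on $G^t$ is harmless.

Because $\exp(y)\le1+2y$ on $[0,1]$, we have $\mathbb E_t\exp(\min\{D_t,1\})\le\exp(2d/K)$. The tower property and $K=T$ give $\mathbb E\exp\big(\sum_t\min\{D_t,1\}\big)\le\exp(2d)$. By Markov's inequality, with probability at least $1-p$,

$$
\sum_t\min\{D_t,1\}\le2d+\ln(1/p). \tag{9}
$$

**Step 2: summing the means.** Fix the whole run, so that all $\nu^t$ and $M_t$ are fixed. Draw new independent vectors $x_t\sim\nu^t$, and put $\Gamma_t=I+\sum_{l<t}x_lx_l^\top$. Expectations in this step are over these vectors.

The matrix $M_t$ is the expected inverse Gram matrix of independent draws from $\nu^1,\dots,\nu^{t-1}$, with at least one draw from each. Discarding the extra draws can only increase the inverse, so $M_t\preceq\mathbb E[\Gamma_t^{-1}]$.

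Now use $\det\Gamma_{t+1}=(1+\|x_t\|^2_{\Gamma_t^{-1}})\det\Gamma_t$ and the inequality $y\le2\ln(1+y)$ on $[0,1]$:

$$
\sum_t\mathbb E\|x_t\|^2_{M_t}\le\mathbb E\sum_t\|x_t\|^2_{\Gamma_t^{-1}}\le2\,\mathbb E\ln\det\Gamma_{T+1}\le2d\ln(1+T).
$$

Combining this with (8) and (9) proves the lemma. $\blacksquare$

## Appendix C. Proof of Proposition 1

**Part (a).** We use Theorem 1.1 of Chen et al. (2015). It gives a constant $\epsilon_0>0$ such that any algorithm that finds an $\epsilon_0$-approximate Nash equilibrium with probability at least $1/4$ in every binary-action $n$-player game with payoffs in $[0,1]$ needs $2^{\Omega(n/\log n)}$ payoff queries.

Such a game is a linear Markov game with one state, $H=1$ and indicator features with $d=2$. Each difference $V_{i,1}^{\star,\pi_{-i},\sigma_i}-V_{i,1}^{\pi,\sigma_i}$ is nonnegative. If all their expectations are at most $\epsilon_0/(2n)$, then by Markov's inequality a draw $\pi\sim\xi$ is an $\epsilon_0$-approximate Nash equilibrium with probability at least $1/2$. An algorithm as in (a) would therefore contradict the lower bound. This covers the online setting too, because $T$ rounds use $\mathrm{poly}(n,T)$ queries.

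**Part (b).** Take $n=H=2$, states $\{x,y,o\}$, actions $\{0,1\}$, indicator features, uniform designs and $\sigma_1=\sigma_2=1/2$. Each pair occurs $m=\lceil N/6\rceil$ times in a batch.

Agent 2 is rewarded only for action 1 at state $x$ and step 2. The reward is $(m+1)/(m\eta K)$, which is at most 1 for large $K$. Its ridge estimate is exactly $1/(\eta K)$, so the $k$-th rule plays that action with probability $p_k=1/(1+\exp(-(k-1)/K))$. Put

$$
\bar p=\operatorname{avg}_kp_k,\qquad\kappa=\tfrac14\operatorname{avg}_k\max\{\bar p-p_k,0\}.
$$

As $K\to\infty$, $\kappa$ tends to a positive constant.

At step 2, agent 1 earns $\mathbf 1\{a_2=1\}$ at $x$, $\bar p$ at $y$ and $0$ at $o$. At step 1, from any state, its action 1 pays nothing and leads uniformly to $\{x,y\}$. Its action 0 pays $\bar p/2-\kappa$ and leads to $o$. Fix an initial state $s$, and let $u$ be the probability that agent 1 plays action 0 there under $\xi$.

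Under (4), action 1 is worth $\bar p/2$, so $\mathrm{Gap}_1(\xi,s)=\kappa u$. Under the literal reading, nature knows the step-2 index in advance, and action 1 is worth $\frac12\operatorname{avg}_k\min\{p_k,\bar p\}=\bar p/2-2\kappa$. Always playing action 0 then gains

$$
\kappa(1-u)=\kappa-\mathrm{Gap}_1(\xi,s).
$$

By Theorem 1, this is at least $\kappa/2$ with probability at least $1-\delta$ for all large $N=K$. $\blacksquare$
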